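# Approaching the Strongest Multi-Commodity Flow Relaxation of a Wastewater Treatment Network with One Additional Commodity

Claude

*Autonomous unpublished manuscript*

## Abstract

The commodities in a multi-commodity flow formulation of a wastewater treatment network can be selected in many ways. We ask how large a root bound a selection can give, and how many commodities this takes. The root bound is that of the McCormick relaxation whose variable bounds come from the unit capacities. For constant removal ratios and no inlet concentration limits, we prove that the supremum over all valid selections, of any size, is the value of an explicit convex program. This program shares the waste among parallel cascades of units that recycle only to themselves. With $m$ contaminants, $m+2$ commodities come arbitrarily close to the supremum, which is one more than Cheng and Li use. Selections with fewer commodities, and selections of any size with nonnegative conversion matrices, can fall short by an unbounded factor. For one waste stream of flow $B$, no capacities and removal ratios below one, the supremum is within $mB$ of the global optimum. With inlet limits, $m+2$ commodities still suffice if one of them may be massless.

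*Keywords:* Wastewater treatment, Commodity selection, Convex relaxation, Markov chain

## 1. Introduction

A distributed treatment plant saves cost by sending each waste stream only through the units that it needs. Finding the best such wastewater treatment network (WWTN) is a nonconvex problem, and the effort of solving it globally depends heavily on the quality of its convex relaxation.

Wang and Smith [2] and Kuo and Smith [3] obtained flow targets by pinch analysis. Galan and Grossmann [4] optimized over a superstructure, and Castro et al. [5] compared formulations on a set of test problems. For the related pooling problem, Alfaki and Haugland [6] and Boland et al. [7] strengthened the relaxation by tracking commodities attached to sources or terminals. Dey and Gupte [8] determined the worst-case gap of the pq-relaxation of the standard pooling problem.

Cheng and Li [1] carried commodities over to the WWTN. They allow a commodity to be any mixture of water and contaminants, and they describe a treatment unit by a conversion matrix, which has negative entries in their introductory example. To limit the number of bilinear terms, they use $m$ commodities for $m$ contaminants, together with a null commodity. Their formulation is at least as strong as the component formulation, but its root gap still exceeds 30% on 12 of their 16 instances. They observe that the selection is not unique. This raises a question that, to our knowledge, has not been studied: *what is the best root bound that any selection of commodities can give, and how many commodities are needed for it?*

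This paper answers the question for the relaxation defined in Section 2. Without inlet limits, the supremum is the value of a convex program over parallel cascades, and one additional commodity approaches it (Proposition 4). Both the additional commodity and the negative entries are necessary in general (Proposition 5). The main tool is an inequality for absorbing Markov chains, which shows that recycles between different units are useless once parallel copies of the units are available (Proposition 1). For one stream, no capacities and removal ratios below one, it also gives a design within an additive $mB$ of the global optimum (Proposition 6).

Several ingredients have precedents. Aldous and Shepp [9] and O'Cinneide [10] proved that a series of exponential stages has the least variable absorption time among chains of a given order. Proposition 1 has the same spirit, but it concerns joint visit counts and preserves the mean flow through every unit. Convexification by allowing unlimited numbers of units underlies the IDEAS approach [11]. Lagrangian cuts were applied to water networks by Karuppiah and Grossmann [12]. Our commodity carries such a cut through the network, in the manner of Spalding's tracer for the mean age of a fluid [13].

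Section 2 states the problem. Section 3 derives the cascade program and shows that it bounds every selection. Section 4 constructs the additional commodity and treats inlet limits. Section 5 evaluates two instances, and Section 6 concludes.

## 2. Problem Statement

### 2.1. Problem Description

There are $m$ contaminants, a set $S$ of waste streams and a set $T$ of treatment units. Stream $s$ has flow $\beta_s>0$ and concentration vector $a_s\ge0$, and $B=\sum_s\beta_s$. Unit $t$ removes a fraction $\gamma_{tc}\in[0,1]$ of contaminant $c$ and loses no water. Write $r_{tc}=1-\gamma_{tc}$ and $R_t=\operatorname{diag}(r_{tc})_c$.

A *design* is a set of pipe flows $F_{ij}\ge0$, with $i\in S\cup T$ and $j\in T\cup\{o\}$, where $o$ is the discharge. It satisfies
$$\sum_jF_{sj}=\beta_s,\qquad \sum_iF_{it}=\sum_jF_{tj}=:F_t .$$
Every unit with $F_t>0$ must be reachable from a waste stream, since a closed circulation treats nothing. The split fractions $x_{ij}=F_{ij}/\sum_{j'}F_{ij'}$ determine the contaminant flows, and in particular the discharged vector $d$.

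A design is *feasible* if $F_t\le\eta_t$ for all $t$ and $d\le B\theta$. Here $\eta_t\in(0,\infty]$ are the capacities and $\theta$ is the vector of discharge limits. We assume that a feasible design exists, and we write $z_{\rm opt}$ for the infimum of $\sum_tF_t$ over feasible designs.

Inlet concentration limits are absent until Section 4.4. We do not impose the bounds (C-14), (MCF-12) and (MCF-13) of [1], because they can exclude designs with recycle. Our lower bounds remain valid for the model that includes them.

### 2.2. Commodity Selections and the Root Relaxation

A *selection* $\mathcal C$ of $n$ commodities, counting the null commodity, consists of a composition matrix $\Lambda\in\mathbb R^{m\times n}$, feed vectors $b_s\in\mathbb R^n$ and conversion matrices $P_t\in\mathbb R^{n\times n}$ such that
$$\mathbf 1^\top b_s=1,\qquad \Lambda b_s=a_s,\qquad \mathbf 1^\top P_t=\mathbf 1^\top,\qquad \Lambda P_t=R_t\Lambda .$$
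The entries of $P_t$ may be negative. The selection is *valid* if every design, feasible or not, has nonnegative commodity flows $g_{ij}\in\mathbb R^n$ with
$$g_{sj}=F_{sj}b_s,\qquad g_{tj}=x_{tj}P_t\sum_ig_{it},$$
the flows at idle units being zero. Then $\mathbf 1^\top g_{ij}$ and $\Lambda g_{ij}$ are the water and contaminant flows of the design. The single-contaminant selection of [1] is valid and has $n=m+1$.

**The Root Formulation**
$$
\begin{aligned}
z(\mathcal C)=\min\ &\sum_tF_t\\
\text{s.t. }\ &g_{sj}=F_{sj}b_s,\quad \sum_jF_{sj}=\beta_s, &&\text{(R-1)}\\
&g_t=\sum_ig_{it},\quad \sum_jg_{tj}=P_tg_t,\quad F_t=\mathbf 1^\top g_t, &&\text{(R-2)}\\
&F_t\le\eta_t,\quad \Lambda\sum_ig_{io}\le B\theta, &&\text{(R-3)}\\
&g_{ij}\ge0 . &&\text{(R-4)}
\end{aligned}
$$

For finite capacities, this is the McCormick relaxation [14] of the multi-commodity formulation with the bounds $0\le x_{tj}\le1$ and $0\le(P_tg_t)_v\le\eta_t$. Indeed, the McCormick inequalities contain (R-4). Conversely, a solution of (R) satisfies all of them with $x_{tj}=\mathbf 1^\top g_{tj}/F_t$, where any split fractions may be used if $F_t=0$. Tightening the variable bounds is a separate device, and our upper bounds on $z(\mathcal C)$ do not cover it.

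## 3. Modeling the WWTN Problem with Parallel Cascades

### 3.1. Walk Representation of a Design

The split fractions of a design are the transition probabilities of a Markov chain that follows a parcel of water. The chain is absorbed at $o$ with probability one. Otherwise some set of active units would have no outflow, hence no inflow, and would be unreachable.

For a walk $\omega=(s,t_1,\dots,t_l)$, let $x(\omega)$ be the product of its split fractions and let $R_\omega=R_{t_l}\cdots R_{t_1}$. Let $\Omega_{st}$ be the set of walks from $s$ whose last node is $t$. The balance equations have unique solutions, given by their Neumann series. The outlet of $t$ therefore carries the water and contaminant flows
$$\sum_s\beta_s\sum_{\omega\in\Omega_{st}}x(\omega),\qquad \sum_s\beta_s\sum_{\omega\in\Omega_{st}}x(\omega)R_\omega a_s. \tag{1}$$
If $N_t$ counts the visits of the parcel to $t$, then, with $0^0=1$,
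$$F_t=\sum_s\beta_s\,\mathbb E_sN_t,\qquad d_c=\sum_s\beta_sa_{sc}\,\mathbb E_s\prod_tr_{tc}^{N_t}. \tag{2}$$

### 3.2. Replacing Recycles by Self-Recycles

Suppose that a unit receives a fresh flow $q$ and recycles its own outlet, so that $kq$ passes through it, with $k\ge1$. By a mass balance, the fraction of contaminant $c$ that survives is
$$\varphi_{tc}(k)=\frac{r_{tc}}{r_{tc}+\gamma_{tc}k}.$$
A *cascade* $(U,k)$ is a series of distinct units $U\subseteq T$, in which unit $t$ recycles only to itself, with ratio $k_t\ge1$. Its surviving fraction is $\Phi_c(U,k)=\prod_{t\in U}\varphi_{tc}(k_t)$. The empty cascade is a bypass.

The next proposition compares an arbitrary network with a mixture of cascades. The mixture does not depend on the removal ratios, so it serves all contaminants at once.

**Proposition 1.** *Consider a Markov chain on $T\cup\{o\}$, with any initial distribution, that is absorbed at $o$ with probability one from every state. Let $U=\{t:N_t\ge1\}$. Let $G_t\ge1$ be the expected number of visits to $t$ from a start at $t$, counting the start. Then $\mathbb EN_t=G_t\,\mathbb P(t\in U)$, and for all $r\in[0,1]^T$,*
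$$\mathbb E\prod_{t\in T}r_t^{N_t}\ \ge\ \mathbb E\prod_{t\in U}\varphi_t,\qquad\text{where }\ \varphi_t=\frac{r_t}{r_t+(1-r_t)G_t}.$$

*Proof.* The identity is the strong Markov property at the first visit to $t$. For $A\subseteq T$, define
$$X_A=\prod_{t\notin A}r_t^{N_t},\qquad Y_A=\prod_{t\in U\setminus A}\varphi_t .$$
We prove that $\mathbb E_iX_A\ge\mathbb E_iY_A$ for every starting state $i$, by downward induction on $|A|$. The case $A=\emptyset$ is the claim, and for $A=T$ both sides equal one.

Neither variable depends on the part of the path before the first visit to $T\setminus A$, and both equal one if there is no such visit. So it suffices to start at some $t\notin A$. Put $A'=A\cup\{t\}$.

Cut the path at its visits to $t$, and weight each piece by the product of the factors $r_{t'}$ over its visits to units $t'\notin A'$. Let $\alpha$ be the expectation of the weight of the first piece times the indicator that it returns to $t$. Let $\alpha'$ be the same expectation for the event that it ends at $o$. Summing over the number of returns gives
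$$\mathbb E_tX_{A'}=\frac{\alpha'}{1-\alpha},\qquad \mathbb E_tX_A=\frac{r_t\alpha'}{1-r_t\alpha}.$$
Weights are at most one, so $\alpha$ is at most the return probability $1-1/G_t$. The function $r_t(1-\alpha)/(1-r_t\alpha)$ is nonincreasing in $\alpha$, and it equals $\varphi_t$ at $\alpha=1-1/G_t$. Using the induction hypothesis,
$$\mathbb E_tX_A\ \ge\ \varphi_t\,\mathbb E_tX_{A'}\ \ge\ \varphi_t\,\mathbb E_tY_{A'}=\mathbb E_tY_A .\qquad\square$$

### 3.3. The Cascade Formulation

Let $q_{sU}$ be the part of stream $s$ that is sent to a cascade on $U$. Let $F_{sUt}$ be the flow through the copy of unit $t\in U$ in that cascade, and write $F_{sU}=(F_{sUt})_{t\in U}$.

**The Cascade Formulation**
$$
\begin{aligned}
z_{\rm cas}=\min\ &\sum_{s,U}\sum_{t\in U}F_{sUt}\\
\text{s.t. }\ &\sum_Uq_{sU}=\beta_s,\quad F_{sUt}\ge q_{sU}\ge0, &&\text{(CAS-1)}\\
&\sum_s\sum_{U\ni t}F_{sUt}\le\eta_t, &&\text{(CAS-2)}\\
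&\sum_{s,U}a_{sc}\,q_{sU}\,\Phi_c(U,F_{sU}/q_{sU})\le B\theta_c . &&\text{(CAS-3)}
\end{aligned}
$$

A term with $q_{sU}=0$ in (CAS-3) is defined as zero, which makes it continuous. Each $\varphi_{tc}$ is log-convex or identically zero. Thus $\Phi_c(U,\cdot)$ and its perspective are convex, and (CAS) is a convex program. Its sublevel sets are compact.

**Proposition 2.** *Every valid selection, of any size, satisfies $z(\mathcal C)\le z_{\rm cas}\le z_{\rm opt}$.*

*Proof.* Given a feasible design, let $q_{sU}$ be $\beta_s$ times the probability that a parcel from $s$ visits exactly the set $U$. Put $F_{sUt}=G_tq_{sU}$. By (2) and Proposition 1, this solution of (CAS) has the same unit flows as the design and no larger discharge. Hence $z_{\rm cas}\le z_{\rm opt}$.

Next take an optimal solution of (CAS). It has $F_{sU}=0$ whenever $q_{sU}=0$. For each pair with $q_{sU}>0$, consider the design that sends all of stream $s$ through the cascade $(U,F_{sU}/q_{sU})$ and bypasses the other streams. By validity, this design has nonnegative commodity flows. Delete the bypasses of the other streams and scale the rest by $q_{sU}/\beta_s$. The sum of these flows over all pairs satisfies (R-1)–(R-4) and costs $z_{\rm cas}$. $\square$

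We also need the dual of (CAS). Take multipliers $w\ge0$ for (CAS-3) and $\pi\ge0$ for (CAS-2), omitting infinite capacities, for which $\pi_t=0$. Put $p_t=1+\pi_t$ and
$$V_s=\min_{U\subseteq T}\ \inf_{k\ge1}\Big\{\sum_{t\in U}p_tk_t+\sum_cw_ca_{sc}\Phi_c(U,k)\Big\}. \tag{3}$$
The dual function is
$$D(w,\pi)=\sum_s\beta_sV_s-B\,w\cdot\theta-\pi\cdot\eta .$$
The optimal value of (CAS) is a convex function of the right-hand sides of (CAS-2) and (CAS-3). It is lower semicontinuous by compactness. Hence there is no duality gap:
$$z_{\rm cas}=\sup_{w,\pi}D(w,\pi). \tag{4}$$

Finally, let $C(\omega)=\sum_tp_tN_t$ be the priced length of a path. Applying Proposition 1 to each contaminant shows that the path of *any* absorbing chain on a subset of $T$ satisfies
$$\mathbb E\big[C(\omega)+w\cdot R_\omega a_s\big]\ \ge\ \mathbb E\Big[\sum_{t\in U}p_tG_t+\sum_cw_ca_{sc}\Phi_c(U,G)\Big]\ \ge\ V_s. \tag{5}$$

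## 4. A Formulation with One Additional Commodity

### 4.1. The Additional Commodity

Fix multipliers $w,\pi$, numbers $0\le v_s\le V_s$, and $\delta>0$. Choose $\lambda>0$ with $\mathbf 1^\top a_s\le\lambda/2$ for all $s$, and put $W=\lambda\max_cw_c$.

We introduce a fictitious contaminant. Its concentration in stream $s$ is $1+\delta v_s$, and the fraction $e^{-\delta p_t}$ of it survives unit $t$. A pipe is now described by its water flow $F$, its contaminant flows $f$ and its fictitious flow $u$. Define
$$h=F+\delta\,w\cdot f-u,$$
and take as commodity flows
$$g_c=\frac{f_c}{\lambda}\quad(c=1,\dots,m),\qquad g_*=\frac{h}{2(1+\delta W)},\qquad g_0=F-g_*-\sum_cg_c .$$
This is an invertible linear map $g=L(F,f,u)$. The selection $\mathcal C_\delta$ is given by
$$\Lambda g=\lambda(g_1,\dots,g_m),\qquad b_s=L(1,a_s,1+\delta v_s),\qquad P_t=L\operatorname{diag}(1,R_t,e^{-\delta p_t})L^{-1}.$$
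It consists of the single-contaminant commodities of [1] and a second kind of pure water, $g_*$.

**Proposition 3.** *The selection $\mathcal C_\delta$ is valid, and*
$$z(\mathcal C_\delta)\ \ge\ \frac{\sum_s\beta_sv_s-B\,w\cdot\theta}{1+\delta W}-\pi\cdot\eta .$$

*Proof.* *Validity.* Consider any design. By (1), every pipe has $f\ge0$, $u\ge0$ and $\mathbf 1^\top f\le\lambda F/2$. Thus $g_c\ge0$, $\sum_cg_c\le F/2$ and $g_*\le F/2$, so $g_0\ge0$. It remains to prove that $h\ge0$.

On a pipe leaving stream $s$, we have $h/F=\delta(w\cdot a_s-v_s)$. This is nonnegative because $U=\emptyset$ is allowed in (3).

At the outlet of unit $t$, formula (1) gives
$$h=\sum_s\beta_s\sum_{\omega\in\Omega_{st}}x(\omega)\Big[1+\delta\,w\cdot R_\omega a_s-(1+\delta v_s)e^{-\delta C(\omega)}\Big].$$
Fix a stream $s$ from which $t$ is reachable. Let $\mathbb E$ be the expectation under the probability law on $\Omega_{st}$ proportional to $x(\omega)$. Let $\tilde{\mathbb E}$ be the expectation under the law proportional to $x(\omega)e^{-\delta C(\omega)}$. Put $\sigma=\mathbb Ee^{-\delta C}\in(0,1]$.

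The second law is the path law of an absorbing Markov chain, by a Doob transform. To see this, give arc $ij$ the weight $A_{ij}=x_{ij}e^{-\delta p_j}$ for $j\in T$. Let $Z_i<\infty$ be the total weight of the walks from $i$ that end at $t$, so that
$$Z_i=\mathbb 1_{\{i=t\}}+\sum_jA_{ij}Z_j .$$
On the nodes with $Z_i>0$, move from $i$ to $j$ with probability $A_{ij}Z_j/Z_i$, and exit from $t$ with probability $1/Z_t$. Each walk from $i$ then has probability equal to its weight divided by $Z_i$, and these probabilities sum to one. So (5) applies to $\tilde{\mathbb E}$.

Jensen's inequality gives $1/\sigma=\tilde{\mathbb E}e^{\delta C}\ge e^{\delta\tilde{\mathbb E}C}$, that is, $\delta\,\tilde{\mathbb E}C\le-\log\sigma$. Therefore
$$
\begin{aligned}
\delta\,\mathbb E[w\cdot R_\omega a_s]&\ge\delta\,\mathbb E[e^{-\delta C}\,w\cdot R_\omega a_s]=\delta\sigma\,\tilde{\mathbb E}[w\cdot R_\omega a_s]\\
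&\ge\delta\sigma\,(v_s-\tilde{\mathbb E}C)\ \ge\ \delta\sigma v_s+\sigma\log\sigma .
\end{aligned}
$$
The expectation of the bracket is thus at least $1-\sigma+\sigma\log\sigma$, which is nonnegative on $(0,1]$. Hence $h\ge0$ at every unit outlet, and so on every pipe.

*The bound.* Take a solution of (R) and apply $L^{-1}$ on each pipe. By (R-4), every pipe has $h\ge0$, $f\ge0$ and $\mathbf 1^\top f\le\lambda F$. Let $u_t$ and $u_o$ be the fictitious flows entering $t$ and $o$. The water entering $o$ totals $B$, so
$$u_t\le(1+\delta W)F_t,\qquad u_o\le B+\delta B\,w\cdot\theta .$$
Summing (R-1) and (R-2) over the network gives
$$\sum_t(1-e^{-\delta p_t})u_t=\sum_s\beta_s(1+\delta v_s)-u_o\ \ge\ \delta\Big(\sum_s\beta_sv_s-B\,w\cdot\theta\Big).$$
The left side is at most $\delta(1+\delta W)\sum_tp_tF_t$. Since $\sum_tF_t\ge\sum_tp_tF_t-\pi\cdot\eta$, the bound follows. $\square$

We can now state the main result.

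**Proposition 4.** *For a network without inlet limits,*
$$\sup_{\mathcal C\text{ valid}}z(\mathcal C)=z_{\rm cas}.$$
*For every $\varepsilon>0$, some valid selection of $m+2$ commodities has $z(\mathcal C)\ge z_{\rm cas}-\varepsilon$.*

*Proof.* Proposition 2 gives the upper bound. By (4), choose $w,\pi$ with $D(w,\pi)\ge z_{\rm cas}-\varepsilon/2$. Apply Proposition 3 with $v_s=V_s$ and $\delta$ sufficiently small. $\square$

### 4.2. A Simple Example for Smaller and Nonnegative Selections

Nonnegative conversion matrices are attractive because, with $b_s\ge0$, they make validity automatic. The following example shows that neither they nor smaller selections can replace $\mathcal C_\delta$.

**Proposition 5.** *For all integers $m\ge1$ and $K\ge2$, there is a network with $m$ contaminants and one unit such that:*

*(a) $z_{\rm cas}=z_{\rm opt}=m(2^K-1)$;*

*(b) every valid selection with at most $m+1$ commodities has $z(\mathcal C)\le2m$;*

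*(c) every valid selection with a nonnegative conversion matrix, of any size, has $z(\mathcal C)\le mK$.*

*Proof.* Take $m$ streams of unit flow, where stream $c$ has the $c$-th unit vector $e_c$ as its concentration. The unit removes half of every contaminant and has capacity at least $m(2^K-1)$. Set $B\theta_c=2^{-K}$.

(a) Here $\varphi(k)=1/(1+k)$, and the value of this formula at $k=0$ describes the bypass. By Jensen's inequality, each stream needs a treated flow of at least $2^K-1$ in (CAS). Sending all the waste through the unit with $k=2^K-1$ attains this total.

(b) Let $J$ be $\Lambda$ with the row $\mathbf 1^\top$ placed on top. By validity, the closed cone $J(\mathbb R^n_+)$ contains $(1,e_c)$ and $(1,e_c/(1+k))$ for all $c$ and all $k\ge1$. It therefore contains $(1,0)$. Hence $J$ has rank $m+1$, so $n=m+1$, $J$ is invertible, and $b_0=J^{-1}(1,0)\ge0$.

Put $b=\sum_sb_s$. Applying $J$ to both sides shows that $2Pb=b+mb_0$. In (R), send all the waste to the unit, recycle $b$ and discharge $mb_0$. The discharge is clean, and the cost is $2m$.

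(c) In (R), send all the waste to the unit, recycle $Pb+\dots+P^{K-1}b$ and discharge $P^Kb$. These flows are nonnegative, $\Lambda P^Kb=2^{-K}\mathbf 1$, and the cost is $mK$. $\square$

### 4.3. Selecting the Commodity from a Compact Convex Program

The cascade formulation has exponentially many variables, and computing its value is NP-hard. Indeed, with one stream of unit flow, positive concentrations, $\gamma_{tc}\in\{0,1\}$ and $\theta=0$, that value is the size of a minimum set cover. A much smaller program gives an additive approximation.

Assume that all $\gamma_{tc}<1$ and that there are no capacities. Define
$$\ell_{tc}(k)=\begin{cases}k\log(1/r_{tc}),&0\le k\le1,\\ \log(1+\gamma_{tc}k/r_{tc}),&k\ge1.\end{cases}$$
This function is nondecreasing. It is concave because $\log(1/r_{tc})\ge\gamma_{tc}$. The following program, with $|S||T|$ variables, is therefore convex.

**The Compact Formulation**
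$$z_{\rm com}=\min_{k\ge0}\ \sum_{s,t}\beta_sk_{st}\quad\text{s.t.}\quad\sum_s\beta_sa_{sc}\exp\Big(-\sum_t\ell_{tc}(k_{st})\Big)\le B\theta_c\quad\forall c. \tag{COM}$$

**Proposition 6.** *Suppose that there are no inlet limits or capacities, and that all removal ratios are below one.*

*(a) $z_{\rm com}\le z_{\rm cas}\le z_{\rm com}+mB$.*

*(b) For every $\varepsilon>0$, the dual of (COM) yields a valid selection of $m+2$ commodities with $z(\mathcal C)\ge z_{\rm com}-\varepsilon$.*

*(c) If there is one waste stream, then an optimal solution of (COM) and one linear program yield a feasible design of cost at most $z_{\rm com}+mB$. If that solution has no entry in $(0,1)$, then $z_{\rm opt}=z_{\rm com}$.*

*Proof.* Extend the vector $k$ of a cascade by zeros outside $U$. Then $\Phi_c(U,k)=\exp(-\sum_t\ell_{tc}(k_t))$, so cascades correspond exactly to vectors with no entry in $(0,1)$. Averaging these vectors for each stream and using convexity gives $z_{\rm com}\le z_{\rm cas}$.

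Now take an optimal solution of (COM), fix $s$, and let $T'=\{t:k_{st}\le1\}$. Replace the entries in $T'$ by an optimal vertex of
$$\min_{k'\in[0,1]^{T'}}\sum_{t\in T'}k'_t\quad\text{s.t.}\quad\sum_{t\in T'}(k'_t-k_{st})\log(1/r_{tc})\ge0\quad\forall c .$$
Neither the cost nor any discharge increases. A vertex has at most $m$ entries in $(0,1)$. Rounding them up to one gives a cascade at an extra cost of at most $m\beta_s$. This proves (a).

With one stream, that cascade is itself a design. If no entry lies in $(0,1)$, no rounding is needed, and Proposition 2 gives $z_{\rm opt}=z_{\rm com}$. This proves (c).

The dual function of (COM) is $\sum_s\beta_sv_s-B\,w\cdot\theta$, where
$$v_s=\min_{k\ge0}\Big\{\sum_tk_t+\sum_cw_ca_{sc}\exp\Big(-\sum_t\ell_{tc}(k_t)\Big)\Big\}\in[0,V_s].$$
There is no duality gap, for the same reason as in (4). Proposition 3 now gives (b). $\square$

The comparison with $z_{\rm opt}$ in (c) fails for two streams. Take one contaminant, one unit with $\gamma=1/2$, and $B\theta=3$. Let stream 1 have water flow $1/M$ and contaminant flow $M\ge2$. Let stream 2 have water flow $1$ and contaminant flow $4$.

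Separate cascades with ratios $M-1$ and $1$ show that $z_{\rm cas}\le2$. A feasible design, however, must treat at least a quarter of stream 2. Its recycle ratio $k$ must also satisfy $M/(1+k)\le3$. Hence $z_{\rm opt}\ge(M-3)/12$, and no selection closes the root gap in general.

### 4.4. Inlet Concentration Limits

Suppose that the inlet concentration of unit $t$ is limited by $\theta^{IN}_t$. We add $\Lambda g_t\le\theta_t^{IN}F_t$ to (R), and we require validity only for designs that meet these limits. The bound of Proposition 3 still holds. It need not be the best bound, but an analogue of Proposition 4 remains true if commodities may be *massless*. This means that $\mathbf 1^\top$ in Section 2.2 is replaced by a row of zeros and ones. The capacities do not bound a massless flow, so (R) uses only its sign.

A *module* is a design for arbitrary feed rates $Q\in\mathbb R^S_+$ that meets the inlet limits. Let $\mathcal K$ be the closed convex cone generated by the vectors $(Q,(F_t)_t,d)$ of all modules. The least cost of modules operating in parallel is, in the limit,
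$$z_{\rm par}=\min\Big\{\sum_tF_t:\ (\beta,F,d)\in\mathcal K,\ F\le\eta,\ d\le B\theta\Big\}.$$

**Proposition 7.** *With inlet limits and massless commodities allowed, $\sup_{\mathcal C\text{ valid}}z(\mathcal C)=z_{\rm par}$. The supremum is approached by selections of $m+2$ commodities, one of which is massless.*

*Proof.* *Upper bound.* Fix a valid selection. Treat the feed rates in (R) as variables and drop (R-3). The resulting vectors $(Q,F,d)$ form a polyhedral cone. Any module can be scaled down and completed to a design by bypasses, so validity places its vector in this cone. The cone therefore contains $\mathcal K$, and $z(\mathcal C)\le z_{\rm par}$.

*Construction.* We may assume that $z_{\rm par}>0$. Let $0\le\zeta<z_{\rm par}$. The compact convex set
$$\mathcal D=\Big\{(\beta,F,d):\ 0\le F\le\eta,\ \sum_tF_t\le\zeta,\ 0\le d\le B\theta\Big\}$$
is disjoint from $\mathcal K$. So some linear function $\psi=p\cdot F+w\cdot d-v\cdot Q$ is nonnegative on $\mathcal K$ and negative on $\mathcal D$.

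To the single-contaminant selection, add a massless commodity $h$. Its feed concentration is $w\cdot a_s-v_s$, and unit $t$ converts it by
$$h\mapsto h+p_tF_t+w\cdot(R_t-I)f .$$
In any module, and in any solution of (R), summing the balances shows that the discharged amount of $h$ equals $\psi$. A solution of (R) thus has $\psi\ge0$. It lies outside $\mathcal D$, so it costs more than $\zeta$.

*Validity.* The feed concentrations of $h$ are nonnegative because a bypass is a module. Take a design that meets the inlet limits, and an active unit $t$. The mixing fractions $\mu_{ij}=F_{ij}/F_j$ define a backward chain, which is absorbed in $S$. Start this chain at $t$, and let $F'_j$ be its expected number of visits to unit $j$.

The flows $F'_{ij}=\mu_{ij}F'_j$, together with $F'_{to}=1$, satisfy the water balances for suitable feed rates. Every unit that they use has the same mixing fractions as before. It therefore has the same concentrations of the contaminants and of $h$. These flows thus form a module whose entire discharge is one unit of the outlet of $t$. The concentration of $h$ at that outlet equals the value of $\psi$ for this module, which is nonnegative. $\square$

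## 5. Case Study

We evaluate the bound by hand for instances Ex4 and Ex7 of [1], which come from [5]. Their data are not reprinted in [1]. We use the values in Table 1, for which the designs below reproduce the optimal costs reported in [1]. In both instances, unit $c$ removes only contaminant $c$, and we impose no capacities or inlet limits.

| | Streams (t/h; ppm) | Removal ratios | Limits (ppm) | $\kappa$ (ppm) |
|---|---|---|---|---|
| Ex4 | (40; 100, 20), (40; 15, 200) | 0.95, 0.976 | 10 | 100, 20 |
| Ex7 | (20; 600, 500, 500), (15; 400, 200, 100), (5; 200, 1000, 200) | 0.9, 0.99, 0.8 | 100 | 400, 500, 200 |

*Table 1: Instance data and pinch concentrations $\kappa$.*

Take $w_c=1/(\gamma_c\kappa_c)$. Problem (3) separates by contaminant. Since $r_ca_{sc}\le\kappa_c$ for all $s$ and $c$, each unit is either skipped or used with $k=1$. Hence
$$D(w,0)=\sum_c\Big[\frac{\sum_s\beta_sa_{sc}-B\theta_c}{\gamma_c\kappa_c}-\sum_s\beta_s\Big(\frac{a_{sc}}{\kappa_c}-1\Big)^{+}\Big].$$
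This equals $40+49.836$ for Ex4 and $31.667+23.283+23.125$ for Ex7. The terms are the classical pinch targets [2, 3]. Parallel cascades attain them by treating, for each contaminant, the most concentrated water first. So $D(w,0)=z_{\rm cas}$.

For Ex4, send stream 1 through unit 1, and send 9.836 t/h of its outlet with stream 2 through unit 2. This design costs 89.84.

For Ex7, send stream 1 and 3.125 t/h of stream 3 through unit 3. Send 21.612 t/h of its outlet and the rest of stream 3 through unit 2. Then send all 25 t/h, with 9.167 t/h of stream 2, through unit 1. This design costs 80.78.

| | Optimum in [1] | Root gap in [1], without / with bound tightening | $z_{\rm cas}$ | Gap of $\mathcal C_\delta$, $\delta=10^{-4}$ | Gap as $\delta\to0$ |
|---|---|---|---|---|---|
| Ex4 | 89.84 | 19.39% / 13.15% | 89.84 | at most 0.3% | 0 |
| Ex7 | 80.78 | 49.58% / 49.01% | 78.07 | at most 3.6% | 3.35% |

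*Table 2: Root gaps. The last two columns follow from Propositions 2 and 3.*

The additional commodity raises the number of bilinear terms from 18 to 24 in Ex4, and from 48 to 60 in Ex7. By Proposition 2, no valid selection can reduce the gap of (R) for Ex7 below the limit in Table 2.

## 6. Concluding Remarks

The root bound obtainable by selecting commodities is limited by the cost of a plant with parallel copies of its units. Without inlet limits, that cost is the value of a convex program over cascades, and one commodity beyond those of Cheng and Li approaches it. With inlet limits, the same number suffices if the added commodity is massless.

Three issues remain open. We have not measured solution times, and a small $\delta$ may cause poor scaling. The added commodity for inlet limits comes from a separation argument and has no explicit formula. Finally, it would be useful to know how far bound tightening on suitably selected commodities can raise the bound above $z_{\rm cas}$.
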